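\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Rev}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{How often can aggregation reverse a Gini ranking?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We rank two non-negative distributions with finite positive means by the Gini coefficient of a sum of $n$ independent copies, and determine which sequences of rankings can occur. Unless the two are tied for all $n$, the values of $n$ at which the ranking ties or reverses have a finite sum of reciprocals. Every sequence with this property is realised by two count distributions with equal means and variances, arbitrarily close to any given negative binomial law. The negative binomial law itself is far more rigid. Barring a permanent tie, it has finitely many reversals against any count distribution, and $O(\log N)$ reversals up to $N$ against any distribution with a finite sixth moment. We construct examples that attain the order $\log N$ with an arbitrarily large constant.
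\end{abstract}

\section{Introduction}

Measures of variability are mostly used to rank: one population is declared more unequal, or one pathogen more prone to superspreading, than another. Such a ranking is more convincing if it does not depend on the unit of observation. If $X$ is the number of secondary cases caused by one infected individual, we might equally well record the number $S_n(X)$ caused by $n$ independent individuals. The coefficient of variation ranks two distributions in the same way for every $n$. So does the dispersion parameter $k$ of the negative binomial model $NB(k,p)$ of \cite{Lloyd}, because aggregation multiplies $k$ by $n$.

Milewska, van der Hofstad and Zwart \cite{MHZ} propose the Gini coefficient $G$ as a substitute for $k$ that needs no parametric model. They derive Fourier representations of $G$, find the behavior of $G(NB(k,p))$ for small and large $k$, and argue that $G$ and $k$ lead to consistent conclusions. Their large-$k$ result \cite[Theorem 4.3]{MHZ} is a statement about aggregation. It extends to all distributions with finite variance, and then shows that the Gini ranking eventually settles whenever the coefficients of variation differ.

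We ask how far this consistency extends outside the negative binomial family. Call $n$ a \emph{reversal} if the Gini rankings at $n$ and $n+1$ are opposite or one of them is a tie. For pairs of non-negative distributions with finite positive means that are not tied for all $n$, we find three regimes.
\begin{enumerate}[(i)]
\item For general pairs, the reversals satisfy M\"untz's condition $\sum 1/n<\infty$, and there is no other restriction. This holds already for count distributions arbitrarily close to a negative binomial law (Theorem \ref{thm_muntz}). For example, the ranking can flip exactly at the perfect squares.
\item A negative binomial law and a count distribution have finitely many reversals (Theorem \ref{thm_upper}(a)).
\item A negative binomial law and a distribution with a finite sixth moment have a bounded number of reversals between $N$ and $2N$ (Theorem \ref{thm_upper}(b)). For every $L$, some such distribution has at least $L$ reversals in every such interval with $N$ large (Theorem \ref{thm_lower}).
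\end{enumerate}
The upper bounds in (ii) and (iii) hold for every non-degenerate reference law that has an exponential moment and is either lattice or satisfies Cram\'er's condition.

The closest earlier work concerns Klebanov's problem of recovering a law from the sequence $\E|S_n|$. Braverman, Mallows and Shepp \cite{BMS} write this sequence as the moments of a measure induced by the characteristic function, characterise the normal law among symmetric laws, and find a tangent substitution that preserves the sequence. We use both their representation and their substitution. Il'inskii and Chistyakov \cite{IC} give nearly necessary conditions for uniqueness among symmetric laws, and the recent preprint \cite{Gauss} shows that the normal characterisation fails without symmetry. These works ask what follows when two sequences agree for all $n$. We ask where two different sequences can cross. Statement (ii) is close in spirit to the uniqueness theorems, and the necessity in (i) is a direct use of Blaschke's theorem. To our knowledge, the realisation theorem in (i) and both halves of (iii) are new. Rankings that change under aggregation are also familiar from nontransitive dice \cite{BGH}, where the criterion is the probability of rolling the larger sum.

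The paper is structured as follows. Section \ref{sec_rep} writes the Gini coefficient of $S_n$ as a Laplace transform. Section \ref{sec_muntz} characterises the possible sequences of rankings. Section \ref{sec_epi} turns to the negative binomial model and states Theorems \ref{thm_upper} and \ref{thm_lower}, whose proofs are in the Appendix. Section \ref{sec_concl} concludes.

\section{A Laplace representation of the Gini coefficient} \label{sec_rep}

Throughout, $X$ and $Y$ are non-negative, with finite positive means $\mu_X,\mu_Y$. A prime on a random variable denotes an independent copy. The letters $c,K$ denote positive constants that may change from line to line.

\begin{definition}[Reversals]
Let $S_n(X)$ be the sum of $n$ independent copies of $X$, and put
\[
G_n(X)=\frac{\E|S_n(X)-S_n(X)'|}{2n\mu_X},\qquad D_n=G_n(X)-G_n(Y).
\]
The set of \emph{reversals} is $\Rev(X,Y)=\{n\geq1: D_nD_{n+1}\leq0\}$. We call $X$ and $Y$ \emph{Gini-equivalent} if $D_n=0$ for all $n$.
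\end{definition}

For measurable $\psi:(0,\infty)\to[0,\infty]$, define the level function
\[
M_\psi(s)=\int_0^\infty \mathbf 1_{\{\psi(\theta)>s\}}\frac{\dd\theta}{\theta^2}.
\]
By Fubini's theorem,
\begin{equation}\label{layer}
\int_0^\infty\big(1-e^{-z\psi(\theta)}\big)\frac{\dd\theta}{\theta^2}=z\int_0^\infty e^{-zs}M_\psi(s)\dd s,\qquad z>0.
\end{equation}
Write $f_X(\theta)=|\E e^{i\theta X}|^2$, $\psi_X=-\log f_X$ and $M_X=M_{\psi_X}$. The following is a form of the representation in \cite{BMS}.

\begin{proposition}[Laplace representation]\label{prop_laplace}
The function
\begin{equation}\label{laplace}
G_z(X)=\frac1{\pi\mu_X}\int_0^\infty e^{-zs}M_X(s)\dd s
\end{equation}
equals $G_n(X)$ at $z=n$. It is bounded and continuous on $\operatorname{Re}z\geq1$ and analytic in the interior. If $X$ has variance $\sigma^2\in[0,\infty]$, then $\sqrt z\,G_z(X)\to\sigma/(\sqrt\pi\mu_X)$ as $z\to+\infty$.
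\end{proposition}

\begin{proof}
Apply $|x|=\frac2\pi\int_0^\infty(1-\cos\theta x)\theta^{-2}\dd\theta$ to $S_n-S_n'$ and use (\ref{layer}). The integral (\ref{laplace}) converges at $z=1$, which gives the second claim. Finally,
\[
\sqrt z\,G_z(X)=\frac1{\pi\mu_X}\int_0^\infty\big(1-f_X(\theta/\sqrt z)^z\big)\frac{\dd\theta}{\theta^2},
\]
and $f_X(\theta/\sqrt z)^z\to e^{-\sigma^2\theta^2}$. For finite $\sigma$ use dominated convergence, with the bound $\min(1,\sigma^2\theta^2)$ on the bracket. For infinite $\sigma$ use Fatou's lemma.
\end{proof}

For non-degenerate $X$, let $h_X$ be the largest $h>0$ with $X-X'\in h\mathbb Z$ almost surely. If there is none, $X$ is non-lattice and we set $h_X=0$. Put
\[
\kappa_h(\theta)=\tfrac h2\cot\tfrac{h\theta}2\quad(0<\theta<\pi/h),\qquad \kappa_0(\theta)=1/\theta\quad(\theta>0).
\]
For $h>0$ we have $-\kappa_h'(\theta)=\sum_{m\in\mathbb Z}(\theta+2\pi m/h)^{-2}$. Hence, if $\psi$ is even and $2\pi/h$-periodic, or if $h=0$,
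\begin{equation}\label{cot}
M_\psi(s)=\operatorname{Leb}\{u>0:\psi(\kappa_h^{-1}(u))>s\}.
\end{equation}
This is the tangent substitution of \cite{BMS}.

A compound Poisson variable with L\'evy measure $\nu$ has mean $\int x\dd\nu$, variance $\int x^2\dd\nu$ and $\psi(\theta)=2\int(1-\cos\theta x)\dd\nu$. With $q=1-p\in(0,1)$, the law $NB(k,p)$ is of this form, with weights $\nu_j=kq^j/j$ at $j\geq1$ and
\begin{equation}\label{psiNB}
\psi_{NB}(\theta)=k\log\Big(1+\frac{2q(1-\cos\theta)}{p^2}\Big).
\end{equation}

\section{Possible sequences of rankings} \label{sec_muntz}

\begin{theorem}[Characterisation of Gini rankings]\label{thm_muntz}\leavevmode
\begin{enumerate}[(a)]
\item If $X$ and $Y$ are not Gini-equivalent, then $\sum_{n\in\Rev(X,Y)}1/n<\infty$.
\item Conversely, let $\varepsilon_1,\varepsilon_2,\ldots\in\{-1,0,1\}$ satisfy
\begin{equation}\label{muntz}
\sum_{n:\ \varepsilon_n\varepsilon_{n+1}\leq0}\frac1n<\infty.
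\end{equation}
Fix $k>0$, $p\in(0,1)$ and $\beta\in(0,1)$. There are $\mathbb N_0$-valued compound Poisson variables $X,Y$ with
\[
\operatorname{sign}\big(G_n(X)-G_n(Y)\big)=\varepsilon_n\qquad\text{for all }n\geq1.
\]
They have equal means and equal variances, $\E\exp(X^\beta)$ and $\E\exp(Y^\beta)$ are finite, and both can be taken arbitrarily close to $NB(k,p)$ in total variation.
\end{enumerate}
\end{theorem}

Part (b) fails for $\beta=1$, by Theorem \ref{thm_upper}(a) below.

\subsection{Necessity}

\begin{proof}[Proof of Theorem \ref{thm_muntz}(a)]
The function $G_z(X)-G_z(Y)$ is bounded and analytic on $\operatorname{Re}z>1$, and is not identically zero. By Blaschke's theorem, its real zeros in $[2,\infty)$ have a finite sum of reciprocals. Each reversal $n$ gives a zero in $[n,n+1]$, and each zero arises from at most two reversals.
\end{proof}

\subsection{Construction}

Fix $\gamma\in(\beta,1)$. By a \emph{Gevrey function} we mean one in the Gevrey class of order $1/\gamma$. We use the following standard facts \cite{Rodino,Komatsu}. The class contains all real-analytic functions, and non-negative bumps with arbitrarily small support. It is closed under products, composition, and inversion of functions with non-vanishing derivative. A compactly supported or periodic function is Gevrey if and only if its Fourier transform, or its sequence of Fourier coefficients, is $O(\exp(-c|y|^\gamma))$ for some $c>0$.

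The next lemma is a variant of a classical construction in M\"untz--Sz\'asz theory; see \cite{LK}.

\begin{lemma}\label{lem_zeros}
Let $\Lambda\subset[1,\infty)$ satisfy $\sum_{\lambda\in\Lambda}1/\lambda<\infty$, and let $J$ be a bounded open interval. There is a real Gevrey function $b$, compactly supported in $J$, such that
\[
B(z):=\int e^{-zs}b(s)\dd s=z\,Q(z)\prod_{\lambda\in\Lambda}(1-z/\lambda),
\]
where $Q(z)>0$ for all real $z$.
\end{lemma}

\begin{proof}
Remove finitely many points from $\Lambda$ to get a set $\Lambda_1$ with $\sum_{\Lambda_1}2/\lambda<|J|/4$. Take a non-zero Gevrey bump $\chi\geq0$ supported in the middle half of $J$, and put
\[
Q(z)=\int e^{-zs}\chi(s)\dd s\ \prod_{\lambda\in\Lambda_1}\frac{\sinh(2z/\lambda)}{2z/\lambda}.
\]
The factor $(1-z/\lambda)\sinh(2z/\lambda)/(2z/\lambda)$ is the Laplace transform of a real signed measure on $[-2/\lambda,2/\lambda]$. At $z=iy$, with $x=2y/\lambda$, its squared modulus is $(1+x^2/4)x^{-2}\sin^2x$. This is at most $1$: use $|\sin x/x|\leq e^{-x^2/6}$ for $|x|\leq\pi$, and $x^{-2}+1/4<1$ otherwise.

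Keeping finitely many of these factors therefore gives the Laplace transform of a real function supported in a fixed compact subset of $J$. The Fourier transforms of these functions are bounded by a fixed polynomial times $|\hat\chi(y)|$. By dominated convergence the functions converge uniformly to a Gevrey function $b$, whose Laplace transform is the stated product.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_muntz}(b)]
We first choose the zeros. By (\ref{muntz}), infinitely many $\varepsilon_n$ are non-zero. Let $\Lambda$ contain every $n$ with $\varepsilon_n=0$. For each two consecutive non-zero terms $\varepsilon_n,\varepsilon_{n'}$ with $\varepsilon_{n'}\neq(-1)^{n'-n-1}\varepsilon_n$, also include $n+\frac12$. In that case $\varepsilon_n\varepsilon_{n+1}\leq0$, so $\sum_\Lambda1/\lambda<\infty$. Apply Lemma \ref{lem_zeros} with $J=\psi_{NB}((1,2))$. After replacing $b$ by $-b$ if necessary, $\operatorname{sign}B(n)=\varepsilon_n$ for all $n\geq1$. Also $B(0)=0$.

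Next we deform $\psi_{NB}$, which is analytic with positive derivative on $(0,\pi)$. By (\ref{cot}), its level function is $M=\kappa_1\circ\psi_{NB}^{-1}$ near $\bar J$, where it is analytic with negative derivative. For small $t>0$, the function $M+tb$ also has negative derivative on $\bar J$. Define $\psi_t=(M+tb)^{-1}\circ\kappa_1$ on $[1,2]$ and $\psi_t=\psi_{NB}$ on the rest of $[0,\pi]$, and extend $\psi_t$ to be even and $2\pi$-periodic. Its level function is $M+tb$, so (\ref{layer}) gives
\begin{equation}\label{exact}
\int_0^\infty\big(e^{-z\psi_{NB}}-e^{-z\psi_t}\big)\frac{\dd\theta}{\theta^2}=tzB(z).
\end{equation}

The difference $d=\psi_t-\psi_{NB}$ is Gevrey and supported in $\pm(1,2)$ modulo $2\pi$. We can thus write
\[
d(\theta)=2\sum_{j\geq1}d_j(1-\cos j\theta),\qquad d_j=O(e^{-cj^\gamma}).
\]
As $t\to0$ we have $d\to0$ in $C^2$, so $\sum|d_j|\to0$. Moreover,
\begin{equation}\label{twomoments}
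\pi\sum_jjd_j=\int_0^\infty d(\theta)\frac{\dd\theta}{\theta^2}=t\int b(s)\dd s=0,\qquad 2\sum_jj^2d_j=d''(0)=0.
\end{equation}

The weights $\nu_j+d_j$ may be negative. We repair this by a correction that does not affect the signs in (\ref{exact}). Let $\zeta$ be an even periodic Gevrey function supported in $[-\frac12,\frac12]$ modulo $2\pi$, whose Fourier coefficients are non-negative and whose zeroth coefficient is $1$. A normalised autocorrelation of a bump will do. Put
\[
\omega(\theta)=\zeta(\theta)\cdot2\sum_{j\geq1}|d_j|\cos j\theta=\sum_{j\in\mathbb Z}\omega_je^{ij\theta}.
\]
Then $\omega_j\geq|d_j|$ for $j\geq1$, $\omega_j=O(e^{-cj^\gamma})$, and $\sum\omega_j\to0$ as $t\to0$. Let $X$ and $Y$ be compound Poisson with weights $\nu_j+\omega_j+d_j$ and $\nu_j+\omega_j$, respectively. By (\ref{twomoments}) they have the same mean $\mu$ and the same variance. Further,
\[
\psi_X=\psi_t+\omega(0)-\omega,\qquad \psi_Y=\psi_{NB}+\omega(0)-\omega.
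\]
Since $\omega$ vanishes wherever $\psi_t\neq\psi_{NB}$, formulas (\ref{layer}), (\ref{laplace}) and (\ref{exact}) give
\[
G_n(X)-G_n(Y)=\frac{t\,e^{-n\omega(0)}}{\pi\mu}\,B(n),
\]
which has sign $\varepsilon_n$.

Each of $X,Y$ is an $NB(k,p)$ variable plus an independent compound Poisson variable of rate at most $2\sum_{j\geq1}\omega_j$. This proves the claim on total variation. Finally, both sequences of weights are summable against $\exp(j^\beta)$, and $\exp(x^\beta)$ is submultiplicative. Hence $\E\exp(X^\beta)$ and $\E\exp(Y^\beta)$ are finite.
\end{proof}

\section{Applications to epidemics} \label{sec_epi}

Theorem \ref{thm_muntz} shows that two offspring distributions can be almost indistinguishable from the same negative binomial law, and still trade places infinitely often as the size of the observed groups grows. We now suppose that one of the two is exactly negative binomial, as when a fitted model serves as a benchmark.

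\subsection{Reversals against the negative binomial distribution}

Call $X$ \emph{regular} if it is lattice or satisfies Cram\'er's condition $\limsup_{\theta\to\infty}f_X(\theta)<1$. Count distributions and distributions with a density are regular.

\begin{theorem}[Upper bounds on reversals]\label{thm_upper}
Let $X$ be non-degenerate and regular, with $\E e^{cX}<\infty$ for some $c>0$; for instance, $X\sim NB(k,p)$. Suppose that $Y$ is not Gini-equivalent to $X$.
\begin{enumerate}[(a)]
\item If $Y$ is regular, or if $\E Y^4=\infty$, then $\Rev(X,Y)$ is finite.
\item If $\E Y^6<\infty$, then $\sup_N\big|\Rev(X,Y)\cap[N,2N]\big|<\infty$. In particular, there are $O(\log N)$ reversals up to $N$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The logarithmic order is attained]\label{thm_lower}
Let $X\sim NB(k,p)$ and $L\in\mathbb N$. There is a compound Poisson variable $Y$ with bounded positive jumps, and with the same mean and variance as $X$, such that $G_n(X)-G_n(Y)$ changes sign at least $L$ times in $[N,2N]$ for all sufficiently large $N$.
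\end{theorem}

Both theorems are proved in the Appendix. The idea is that $G_n(Y)$, for large $n$, depends on $\psi_Y$ only where $\psi_Y$ is small. The neighbourhood of the origin contributes a term that varies smoothly with $\log n$. If $Y$ is not regular, there are also distant wells in which $\psi_Y$ nearly vanishes. Theorem \ref{thm_lower} balances the two contributions. Theorem \ref{thm_upper}(b) holds because the wells are too far apart to imitate the smooth term to arbitrarily high order.

\begin{remark}
The number of reversals in Theorem \ref{thm_upper}(a) has no uniform bound, even for $X\sim NB(k,p)$ and a count variable $Y$. Let $d(\theta)=2\sum d_j(1-\cos j\theta)$ with finitely many non-zero $d_j$, and put $\ell_n(d)=\int_0^\infty d(\theta)e^{-n\psi_{NB}(\theta)}\theta^{-2}\dd\theta$. The quotients $d(\theta)/\sin^2(\theta/2)$ range over all cosine polynomials, so $\ell_0,\ldots,\ell_N$ are linearly independent. Choose $d$ with $\ell_0(d)=0$ and with prescribed signs of $\ell_1(d),\ldots,\ell_N(d)$. For small $t>0$, the weights $\nu_j+td_j$ define a count variable $Y$ with the mean of $X$, and $G_n(Y)-G_n(X)=t\ell_n(d)/(\pi\mu_X)+o(t)$ for $n\leq N$.
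\end{remark}

\subsection{Agreement on sparse sets of group sizes}

Every tie is a reversal, so the theorems also tell us how many group sizes must be checked to establish Gini equivalence. Suppose that $G_n(Y)=G(NB(nk,p))$ for all $n$ in a set $\mathcal N$. If $Y$ is a count variable and $\mathcal N$ is infinite, then equality holds for all $n$. If $\E Y^6<\infty$, the same follows as soon as $|\mathcal N\cap[N,2N]|$ is unbounded. The squares qualify, and so does $\{\lfloor e^{\sqrt j}\rfloor:j\geq1\}$. In contrast, by Theorem \ref{thm_muntz}, a set $\mathcal N$ tests Gini equivalence for all pairs of count distributions if and only if $\sum_{n\in\mathcal N}1/n=\infty$.

\section{Conclusion} \label{sec_concl}

Unlike $k$, the Gini coefficient does not give a ranking that survives aggregation, and M\"untz's condition describes exactly how badly this can fail. Arbitrarily small departures from the negative binomial model already produce every admissible pattern. Against an exact negative binomial benchmark, the worst case drops to finitely many reversals for count distributions, and to order $\log N$ for distributions with a finite sixth moment.

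These results concern signs. The differences constructed in Theorem \ref{thm_muntz} are exponentially small in $n$, and those in Theorem \ref{thm_lower} are polynomially small, so we make no claim about detecting them in data. Theorem \ref{thm_upper} leaves one case open, namely a non-regular $Y$ with $\E Y^4<\infty=\E Y^6$. There we can only assert the bound of Theorem \ref{thm_muntz}(a).

\appendix
\section{Reversals against a light-tailed distribution}

\subsection{Proof of Theorem \ref{thm_upper}}\label{app_upper}

If $Y$ is constant, then $D_n>0$ for all $n$. Otherwise, rescale $Y$ to have the mean $\mu$ of $X$. If the variances then differ, $\Rev(X,Y)$ is finite by Proposition \ref{prop_laplace}. So assume that both variances equal $\sigma^2\in(0,\infty)$, and put
\[
H(z)=\pi\mu\big(G_z(Y)-G_z(X)\big)=\int_0^\infty e^{-zs}\big(M_Y(s)-M_X(s)\big)\dd s.
\]

Fix $\eta>0$ so small that $\psi_X''$ and $\psi_Y''$ lie in $[\frac32\sigma^2,\frac52\sigma^2]$ on $[-3\eta,3\eta]$. For small $s$, let $\theta_X(s),\theta_Y(s)\in[0,\eta]$ be the points where $\psi_X$ and $\psi_Y$ equal $s$. Both are asymptotic to $\sqrt s/\sigma$. Write $h=h_Y$. Set $W=0$ if $Y$ is lattice, and otherwise
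\[
W(s)=\int_\eta^\infty\mathbf 1_{\{\psi_Y(\theta)\leq s\}}\frac{\dd\theta}{\theta^2}.
\]
Thus $W$ is non-decreasing, and it vanishes near $0$ if $Y$ is regular. Since $X$ is regular, (\ref{cot}) shows that for small $s$,
\[
M_Y(s)-M_X(s)=A(s)-W(s),\qquad A(s):=\kappa_h(\theta_Y(s))-\kappa_{h_X}(\theta_X(s)).
\]
Hence, for any small fixed $\delta>0$ and each $j\geq0$,
\begin{equation}\label{localise}
(-1)^jH^{(j)}(z)=\int_0^\delta s^je^{-zs}\big(A(s)-W(s)\big)\dd s+O(e^{-\delta z}),\qquad z\to\infty.
\end{equation}

The map $\tau=\kappa_{h_X}^{-1}\circ\kappa_h$ extends to an odd analytic function near $0$, with $\tau(\theta)=\theta+O(\theta^3)$. Put
\[
g=f_X\circ\tau,\qquad\Delta=g-f_Y.
\]
The function $g$ is even and analytic near $0$, with $g(\theta)=1-\sigma^2\theta^2+O(\theta^4)$. If $\theta_g>0$ is the small solution of $g(\theta_g)=e^{-s}$, then
\[
A(s)=\kappa_h(\theta_Y(s))-\kappa_h(\theta_g),\qquad \Delta(\theta_Y(s))=g(\theta_Y(s))-g(\theta_g).
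\]
Since $\theta_g\sim\theta_Y(s)$, $\kappa_h'(\theta)\sim-\theta^{-2}$ and $g'(\theta)\sim-2\sigma^2\theta$, the mean value theorem gives
\begin{equation}\label{AvsDelta}
A(s)=(1+o(1))\frac{\Delta(\theta_Y(s))}{2\sigma^2\theta_Y(s)^3},\qquad s\to0.
\end{equation}

We need one proposition for each of $A$ and $W$.

\begin{proposition}[Contribution of the origin]\label{prop_origin}
Suppose that $X$ and $Y$ are not Gini-equivalent. Then $A(s)\sim U(s)$ or $A(s)\sim-U(s)$ as $s\to0$, where $U>0$ and $\log U(s)$ is a Lipschitz function of $\log s$. Moreover:
\begin{enumerate}[(i)]
\item if $\E Y^4=\infty$, then $U(s)/\sqrt s\to\infty$;
\item if $\E Y^6<\infty$, then either $U(s)=c\sqrt s$, or $U(ts)\leq Kt^{3/2}U(s)$ for all $s>0$ and $0<t\leq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V=Y-Y'$, so that $f_Y(\theta)=\E\cos\theta V$. Suppose first that $V$ has all moments. If $f_Y$ and $g$ had the same Taylor series, then $V$ would have an exponential moment, and $f_Y=g$ near $0$. The functions $f_X\circ\kappa_{h_X}^{-1}$ and $f_Y\circ\kappa_h^{-1}$ would be analytic on $(0,\infty)$ and equal for large arguments, hence equal everywhere. By (\ref{cot}), $X$ and $Y$ would be Gini-equivalent. So the Taylor series differ, and
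\begin{equation}\label{caseA}
\Delta(\theta)\sim\pm T(\theta),\qquad T(\theta)=c\theta^{2l}\ \text{ for some integer }l\geq2.
\end{equation}

Otherwise, let $r\geq1$ be the largest integer with $\E V^{2r}<\infty$, and set
\[
R_r(x)=(-1)^{r+1}\Big(\cos x-\sum_{j=0}^r\frac{(-1)^jx^{2j}}{(2j)!}\Big).
\]
We have $R_r''=R_{r-1}$ and $R_0=1-\cos$, so $R_r$ is positive and increasing on $(0,\infty)$. It is comparable to $\min(x^{2r},x^{2r+2})$. The ratio $xR_r'(x)/R_r(x)$ is bounded, as it has finite limits at $0$ and $\infty$. By dominated convergence $\E R_r(\theta V)=o(\theta^{2r})$, and by Fatou's lemma $\theta^{-2r-2}\E R_r(\theta V)\to\infty$. If the Taylor polynomials of $f_Y$ and $g$ of degree $2r$ differ, we again have (\ref{caseA}). If they agree, then
\begin{equation}\label{caseB}
\Delta(\theta)\sim\pm T(\theta),\qquad T(\theta)=\E R_r(\theta V).
\end{equation}

In both cases $T(\theta)\leq T(y\theta)\leq y^KT(\theta)$ for $y\geq1$. By (\ref{AvsDelta}), we may take $U(s)=\frac\sigma2s^{-3/2}T(\sqrt s/\sigma)$. If $\E Y^4=\infty$, then (\ref{caseB}) holds with $r=1$, which proves (i). If $\E Y^6<\infty$, we have either (\ref{caseA}), or (\ref{caseB}) with $r\geq3$. The case $l=2$ gives $U(s)=c\sqrt s$. In all other cases $T(y\theta)\leq Ky^6T(\theta)$ for $y\leq1$, which proves (ii).
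\end{proof}

\begin{proposition}[One well is never negligible]\label{prop_wells}
Suppose that $Y$ is not regular. For every small $s>0$ there are $\Theta=\Theta(s)$ and $s_*\in[0,5s]$ such that $\Theta(s)\to\infty$ as $s\to0$, and
\begin{align}
W(s)&\leq K\sqrt s/\Theta^2,\label{Wupper}\\
W(t)-W(s_*)&\geq c\sqrt{t-s_*}/\Theta^2\qquad\text{for }s_*\leq t\leq6s.\label{Wlower}
\end{align}
The constants do not depend on $s$.
\end{proposition}

\begin{proof}
Write $f=f_Y$, $\psi=\psi_Y$ and $V=Y-Y'$. For $j=0,1,2$ and all $x,u$,
\[
|f^{(j)}(x+u)-f^{(j)}(u)|\leq\E\big[|V|^j|e^{ixV}-1|\big].
\]
Since $\E|e^{ixV}-1|^2=2(1-f(x))$ and $\E V^2<\infty$, truncating $V$ shows that the right side tends to $0$ as $\psi(x)\to0$. So there is $\delta_0>0$, with $\sqrt{2\delta_0}/\sigma<\eta$, such that $\psi(x)\leq\delta_0$ implies
\[
\sigma^2\leq\psi''\leq3\sigma^2\ \text{ on }[x-3\eta,x+3\eta],\qquad\psi(x\pm\eta)>\delta_0.
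\]
Call a local minimum point of $\psi$ with value at most $\delta_0$ a \emph{centre}, and call that value its \emph{depth}. Distinct centres are more than $3\eta$ apart. Every $x$ with $\psi(x)\leq t\leq\delta_0$ lies within $\sqrt{2t}/\sigma$ of a centre of depth at most $t$.

Let $\Theta$ be the smallest positive centre of depth at most $5s$, and let $s_*$ be its depth. It exists because Cram\'er's condition fails, and $\Theta\to\infty$ because $Y$ is non-lattice. Points $\Theta+u$ with $0<|u|\leq\sqrt{2(t-s_*)/(3\sigma^2)}$ satisfy $s_*<\psi\leq t$. This proves (\ref{Wlower}).

For (\ref{Wupper}), let $0\leq x_1<x_2$ be centres of depth at most $s$. The function $\sqrt{1-f}$ is even and subadditive, so $1-f(x_2-x_1)\leq4s$. Hence $\psi(x_2-x_1)\leq5s$ for small $s$. As $x_2-x_1>3\eta$, this point lies within $\eta$ of a positive centre of depth at most $5s$. Therefore $x_2-x_1\geq\Theta-\eta$, and the $m$th positive centre of depth at most $s$ is at least $m(\Theta-\eta)$. Its contribution to $W(s)$ is at most $K\sqrt s/(m\Theta)^2$. Summing over $m$ completes the proof.
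\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
If $A-W$ has a constant strict sign near $0$, then by (\ref{localise}) so does $H(z)$ for large $z$, and $\Rev(X,Y)$ is finite. By Proposition \ref{prop_origin}, this happens if $Y$ is regular or if $A\sim-U$. For non-regular $Y$, (\ref{Wupper}) gives $W(s)=o(\sqrt s)$. So it also happens if $U(s)\geq c\sqrt s$ near $0$. This proves (a). For (b), we are left with the case
\begin{equation}\label{remaining}
Y\text{ not regular},\qquad A\sim U,\qquad U(ts)\leq Kt^{3/2}U(s)\quad(t\leq1).
\end{equation}

Suppose that $|\Rev(X,Y)\cap[N,2N]|$ is unbounded. By the pigeonhole principle, there are $z_m\to\infty$ such that $H$ has at least $m$ distinct zeros in $[z_m,(1+1/m)z_m]$. Take $\delta$ so small that $0<A\leq2U$ on $(0,\delta)$. For $0<t<\delta z_m$, put
\[
A_m(t)=\frac{A(t/z_m)}{U(1/z_m)},\qquad W_m(t)=\frac{W(t/z_m)}{U(1/z_m)},
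\]
and let both vanish for larger $t$. The Lipschitz property of $\log U$ and (\ref{remaining}) give $A_m(t)\leq K(1+t)^K$. Along a subsequence, $A_m$ converges locally uniformly on $(0,\infty)$ to a locally Lipschitz function $A_\infty$ with
\begin{equation}\label{Alimit}
A_\infty(1)=1,\qquad A_\infty(t)\leq Kt^{3/2}\quad(t\leq1).
\end{equation}

We claim that a subsequence of $W_m$ has the same limit. Since $U(1/z_m)\geq cz_m^{-K}$, the error term in (\ref{localise}) remains negligible after rescaling. So, if $H^{(j)}(x_mz_m)=0$ with $x_m\in[1,1+1/m]$, then
\begin{equation}\label{momentmatch}
\int_0^\infty t^je^{-x_mt}W_m(t)\dd t\longrightarrow\int_0^\infty t^je^{-t}A_\infty(t)\dd t.
\end{equation}
The case $j=0$ and the monotonicity of $W$ show that $W_m$ is locally bounded, uniformly in large $m$. By Helly's theorem, a subsequence converges almost everywhere to a non-decreasing function $W_\infty$.

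Now fix $j$. For large $m$, Rolle's theorem provides $1\leq y_m<x_m\leq1+1/m$ with $H^{(j)}(x_mz_m)=0$ and $H^{(j+1)}(y_mz_m)=0$. By (\ref{momentmatch}) for $j+1$,
\[
\int_0^\infty t^{j+1}e^{-x_mt}W_m(t)\dd t\leq\int_0^\infty t^{j+1}e^{-y_mt}W_m(t)\dd t=O(1).
\]
Hence no mass escapes to infinity on the left side of (\ref{momentmatch}), and
\[
\int_0^\infty t^je^{-t}W_\infty(t)\dd t=\int_0^\infty t^je^{-t}A_\infty(t)\dd t\qquad\text{for all }j\geq0.
\]
The measure $e^{-t}A_\infty(t)\dd t$ has an exponential moment, so it is determined by its moments. Thus $W_\infty=A_\infty$ almost everywhere, as claimed. With $W_m(0)=A_\infty(0)=0$, monotonicity of $W_m$ and continuity of $A_\infty$ make the convergence uniform on $[0,6]$.

Finally, apply Proposition \ref{prop_wells} with $s=1/z_m$, and put $t_m=s_*z_m\in[0,5]$. Combining (\ref{Wupper}) and (\ref{Wlower}) gives
\[
W_m(t)-W_m(t_m)\geq c\,W_m(1)\sqrt{t-t_m},\qquad t_m\leq t\leq6.
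\]
Along a further subsequence, $t_m\to t_*\in[0,5]$. Then
\[
A_\infty(t)-A_\infty(t_*)\geq c\sqrt{t-t_*},\qquad t_*<t\leq6.
\]
If $t_*>0$, this contradicts the local Lipschitz property. If $t_*=0$, it contradicts (\ref{Alimit}).
\end{proof}

\subsection{Proof of Theorem \ref{thm_lower}}

We construct a non-lattice $Y$ with the mean and variance $\sigma^2$ of $X\sim NB(k,p)$, and keep the notation $H,A,W,g,\Delta$ of Section \ref{app_upper}. Here $h_X=1$ and $h_Y=0$, so $\tau(\theta)=2\arctan(\theta/2)$. With $\alpha=2p/(1+q)<2$, formula (\ref{psiNB}) gives
\[
-\log g(\theta)=k\log\frac{1+\theta^2/\alpha^2}{1+\theta^2/4}=2\int_0^\infty(1-\cos\theta x)\,\nu_*(\mathrm dx),\qquad\nu_*(\mathrm dx)=k\,\frac{e^{-\alpha x}-e^{-2x}}x\dd x.
\]
The first two moments of $\nu_*$ are $kq/p$ and $kq/p^2$, which are the mean and the variance of $X$.

Put $a=4L$, $r=a+2$ and $\lambda=4^{1/a}$. For $w>0$, define
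\[
\rho=\frac{\lambda-1}2\sum_{j\geq1}\lambda^{-j}\,u_j,\qquad u_j=\text{the uniform law on }\{wl/2^j:1\leq l\leq2^j\}.
\]
This measure has mass $1/2$ and lives on $(0,w]$.

\begin{proposition}[Matching moments]\label{prop_match}
Fix $\xi>0$. For all small $w$ there is a finitely supported positive measure $\nu_0$ on $w\mathbb N$ such that $\nu=\nu_0+\rho$ has the same moments of orders $1,\ldots,2r-1$ as $\nu_*$, and
\[
\int x^{2r}\dd\nu=\int x^{2r}\dd\nu_*+(-1)^{r+1}\xi w^2.
\]
\end{proposition}

\begin{proof}
A non-zero polynomial that is non-negative on $(0,\infty)$ has a positive $\nu_*$-integral. Hence the vector $\mathbf m$ of moments of $\nu_*$ of orders $1,\ldots,2r$ is interior to the convex cone generated by the points $(x,\ldots,x^{2r})$, $x>0$. Take a simplex in this cone with $\mathbf m$ in its interior. Each vertex is the moment vector of a finitely supported positive measure. Moving the atoms to $w\mathbb N$ moves the vertices by $O(w)$, so the new simplex still contains a fixed neighbourhood of $\mathbf m$. The moment vector required of $\nu_0$ tends to $\mathbf m$ as $w\to0$.
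\end{proof}

Let $Y$ be compound Poisson with this L\'evy measure $\nu$; we choose $\xi$ at the end. It is non-lattice, has bounded jumps, and has the mean and variance of $X$. Define
\[
P(z)=\sum_{j\in\mathbb Z}(z\lambda^{-j})^a\exp(-z\lambda^{-j}).
\]
This is a classical example of a log-periodic sum; compare \cite{FGD}. It is continuous and satisfies $P(\lambda z)=P(z)$. Its Fourier coefficients as a function of $\log z$ are $\Gamma(a-2\pi il/\log\lambda)/\log\lambda$, $l\in\mathbb Z$. None of them vanishes, so $P$ takes values on both sides of its mean $\bar P=\Gamma(a)/\log\lambda$.

\begin{proposition}[Contribution of the wells]\label{prop_osc}
As $z\to\infty$,
\[
\int_0^\infty e^{-zs}W(s)\dd s=\frac{\sqrt\pi\,w^2}{32\sigma}\,z^{-a-3/2}\big(P(z)+o(1)\big).
\]
\end{proposition}

\begin{proof}
Write $\psi=\psi_Y$, and take $\eta<\pi/w$. The left side equals $z^{-1}\int_\eta^\infty e^{-z\psi(\theta)}\theta^{-2}\dd\theta$. For $m\geq1$, let $\theta_m=2\pi m/w$, and let $2^{v(m)}$ be the largest power of $2$ dividing $m$. The integral $\int\cos(\theta_mx)\dd u_j$ is $1$ for $j\leq v(m)$ and $0$ otherwise. Therefore
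\[
s_m:=\psi(\theta_m)=(\lambda-1)\sum_{j>v(m)}\lambda^{-j}=\lambda^{-v(m)}.
\]
The parts of $\psi$ coming from $\nu_0$ and from the $u_j$ with $j\leq v(m)$ have period $\theta_m$. The rest of $\nu$ has mass $s_m/2$ and lives on $(0,w]$. It follows that $\psi(\theta_m+u)-\psi(u)$ is Lipschitz in $u$ with constant $2ws_m$, so
\begin{equation}\label{shape}
|\psi(\theta_m+u)-\psi(u)-s_m|\leq2ws_m|u|.
\end{equation}

Since $\nu(\{w\})>0$, we also have $\psi(\theta)\geq c(1-\cos w\theta)$. Thus $[\eta,\pi/w]$ and the sets $\{\theta_m+u:1/(4w)\leq|u|\leq\pi/w\}$ together contribute $O(e^{-cz})$.

For $|u|\leq1/(4w)$, (\ref{shape}) gives $\psi(\theta_m+u)=\psi(u)+s_m(1+\vartheta)$ with $|\vartheta|\leq2w|u|\leq1/2$. In this range $|e^{-x(1+\vartheta)}-e^{-x}|\leq K|\vartheta|e^{-x/4}$ for all $x\geq0$, and $(\theta_m+u)^{-2}=\theta_m^{-2}(1+O(|u|))$. Moreover $\psi(u)\geq cu^2$, and $\psi(u)\sim\sigma^2u^2$ as $u\to0$. Substituting $u=y/\sqrt z$, we obtain, uniformly in $m$,
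\[
\int_{|u|\leq1/(4w)}\frac{e^{-z\psi(\theta_m+u)}}{(\theta_m+u)^2}\dd u=\frac1{\theta_m^2\sqrt z}\Big(\frac{\sqrt\pi}\sigma e^{-zs_m}+o(1)\,e^{-zs_m/4}\Big).
\]
Since $\sum_{m:\,v(m)=j}m^{-2}=4^{-j}\pi^2/8$ and $4=\lambda^a$,
\[
\sum_{m\geq1}\frac{e^{-zs_m}}{\theta_m^2}=\frac{w^2}{32}\sum_{j\geq0}\lambda^{-aj}\exp(-z\lambda^{-j})=\frac{w^2}{32}z^{-a}\big(P(z)+o(1)\big).
\]
The same formula at $z/4$ shows that the error terms are negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
By Proposition \ref{prop_match},
\[
\Delta(\theta)\sim\psi_Y(\theta)+\log g(\theta)\sim\frac{2\xi w^2}{(2r)!}\,\theta^{2r}.
\]
Formula (\ref{AvsDelta}) now gives $A(s)\sim\xi w^2s^{a+1/2}/((2r)!\,\sigma^{2r-1})$, and hence
\[
\int_0^\delta e^{-zs}A(s)\dd s\sim\frac{\xi w^2\,\Gamma(a+3/2)}{(2r)!\,\sigma^{2r-1}}\,z^{-a-3/2}.
\]
Choose $\xi$ so that
\[
\frac{\xi\,\Gamma(a+3/2)}{(2r)!\,\sigma^{2r-1}}=\frac{\sqrt\pi\,\bar P}{32\sigma}.
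\]
This value does not depend on $w$, so we can then fix $w$ as in Proposition \ref{prop_match}. By (\ref{localise}), Proposition \ref{prop_osc} and the bound $W\leq1/\eta$,
\[
z^{a+3/2}H(z)=\frac{\sqrt\pi\,w^2}{32\sigma}\big(\bar P-P(z)\big)+o(1).
\]
The function $\bar P-P$ is continuous, is invariant under $z\mapsto\lambda z$, and takes both signs. So, for all large $z$, the sequence $H(n)$ takes both strict signs at integers in $[z,\lambda^2z)$. Since $\lambda^{2L}=2$, the interval $[N,2N]$ contains $L$ disjoint intervals of this form.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMS} M.~Sh. Braverman, C.~L. Mallows and L.~A. Shepp. Characterization of probability law by absolute moments of its partial sums. \emph{Teor. Veroyatnost. i Primenen.} 40 (1995), 270--285.

\bibitem{BGH} J.~Buhler, R.~Graham and A.~Hales. Maximally nontransitive dice. \emph{Amer. Math. Monthly} 125 (2018), 387--399.

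\bibitem{Gauss} \emph{First absolute moments of partial sums do not characterize the Gaussian law.} Preprint, arXiv:2612.20988 (2026).

\bibitem{FGD} P.~Flajolet, X.~Gourdon and P.~Dumas. Mellin transforms and asymptotics: harmonic sums. \emph{Theoret. Comput. Sci.} 144 (1995), 3--58.

\bibitem{IC} A.~I. Il'inskii and G.~P. Chistyakov. On the problem of characterizing probability distributions by absolute moments of partial sums. \emph{Theory Probab. Appl.} 42 (1998), 426--432.

\bibitem{Komatsu} H.~Komatsu. The implicit function theorem for ultradifferentiable mappings. \emph{Proc. Japan Acad. Ser. A} 55 (1979), 69--72.

\bibitem{Lloyd} J.~O. Lloyd-Smith, S.~J. Schreiber, P.~E. Kopp and W.~M. Getz. Superspreading and the effect of individual variation on disease emergence. \emph{Nature} 438 (2005), 355--359.

\bibitem{LK} W.~A.~J. Luxemburg and J.~Korevaar. Entire functions and M\"untz--Sz\'asz type approximation. \emph{Trans. Amer. Math. Soc.} 157 (1971), 23--37.

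\bibitem{MHZ} M.~Milewska, R.~van der Hofstad and B.~Zwart. Two more ways of spelling Gini Coefficient with Applications. arXiv:2201.12298 (2022).

\bibitem{Rodino} L.~Rodino. \emph{Linear Partial Differential Operators in Gevrey Spaces.} World Scientific, 1993.

\end{thebibliography}

\end{document}
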